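\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\Var}{\operatorname{Var}}

\title{Exact minimax risk and adaptivity of online algorithms\\ for vector-valued kernel regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the online approximation of a vector-valued regression function in the norm of a reproducing kernel Hilbert space (RKHS). For a kernel bounded by $\Lambda$, noise variance $\sigma^2$ and smoothness $0<s\le1$, Griebel and Oswald obtained an expected squared error of order $m^{-\theta}$ after $m$ samples, where $\theta=s/(2+s)$. Under the same assumptions, and for every $s>0$, we show that the minimax error over a smoothness ball of radius $B$ is asymptotically equal to
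$$
\theta^\theta(1-\theta)^{1-\theta}B^{2(1-\theta)}(\Lambda\sigma^2/m)^\theta .
$$
It is attained online by a linear combination of standard iterations, but not by a single deterministically tuned one. We also settle the question of Griebel and Oswald whether knowledge of the smoothness can be dispensed with. The answer depends on the largest $\gamma$ for which the noise is bounded in $L^2\log^\gamma L$. If $\gamma>1$, an online algorithm that knows only $\Lambda$ attains the above value, including its constant, for all $s,B,\sigma$. If $0\le\gamma\le1$, the optimal adaptive order is $(m^{-1}\log^{1-\gamma}m)^\theta$, and it is again attained online.
\end{abstract}

\section{Introduction}\label{sec1}
Let $(\omega_m,y_m)\in\Omega\times Y$, $m=0,1,\ldots$, be i.i.d.\ samples from an unknown probability measure $\mu$, where $Y$ is a Hilbert space. We want to predict $y$ from $\omega$ by a function from the RKHS
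$$
H=\{f_v(\omega)=R_\omega^\ast v:\ v\in V\},\qquad \|f_v\|_H=\|v\|_V,
$$
which is generated by operators $R_\omega:Y\to V$ with $\|R_\omega\|^2\le\Lambda$ that map into a Hilbert space $V$. The target is the minimizer $u\in V$ of $\E\|f_v(\omega)-y\|_Y^2$, and errors are measured in $V$ or, equivalently, in $H$. An online algorithm uses each sample only when it arrives and does not know how many samples will follow. The standard example is
\begin{equation}\label{Online}
u^{(m+1)}=\alpha_m\big(u^{(m)}+\mu_mR_{\omega_m}(y_m-R_{\omega_m}^\ast u^{(m)})\big),\qquad m=0,1,\ldots.
\end{equation}
For $\alpha_m=(m+1)/(m+2)$ and $\mu_m=(2\Lambda)^{-1}(m+1)^{-(1+s)/(2+s)}$, Griebel and Oswald \cite[Theorem 1]{GO} proved that
\begin{equation}\label{GO}
\E\|u-u^{(m)}\|_V^2\le\frac{2\|u-u^{(0)}\|_V^2+2\|u\|_V^2+8\Lambda^s\|u\|_s^2+\sigma^2/\Lambda}{(m+1)^{s/(2+s)}},\qquad 0<s\le1 .
\end{equation}
Here $\|u\|_s$ is a smoothness norm defined by the covariance operator, and $\sigma^2$ bounds $\E\|y-f_u(\omega)\|_Y^2$. Nothing else is assumed about the noise, and no rate of eigenvalue decay is needed.

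The exponent in (\ref{GO}) cannot be improved, but two questions remain. First, what is the smallest error that can be guaranteed under these assumptions, and is anything lost by working online? Second, can the guarantee be obtained without knowing $s$ and the norms of $u$? The second question is raised in \cite[Section 5.1]{GO}. Validation does not answer it directly, since held-out data measure the prediction error and not the error in $V$.

Our main result, Theorem \ref{theo1}, answers both questions when combined with the lower bounds in Theorems \ref{theo2} and \ref{theo3}. For every $s>0$ we find the minimax error with its exact constant, and we attain it online. Adaptation to unknown $s$ costs a logarithmic factor if only the noise variance is bounded. One additional logarithmic moment removes this factor, and slightly more makes adaptation free even at the level of constants.

The algorithms combine polylogarithmically many runs of (\ref{Online}) with $\alpha_m=1$ and constant step-sizes. In a run with step-size $h$, the noise of a sample that is $k$ steps old has the weight $h(1-h\lambda)^k$ at the spectral value $\lambda$. Such unequal weights waste information. We combine runs so that the weight becomes $h\,\PP(X>k)$, where $X$ is a sum of independent geometric random variables. Since $X$ is concentrated, the new weights are almost constant up to a cut-off, and this gives the optimal constant. For adaptation, we estimate the projection of $u$ onto the span of all runs. This requires control of the noise in only a few directions, which is what a logarithmic moment provides.

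Section \ref{sec2} fixes the setting, describes the algorithms and states Theorem \ref{theo1}. Section \ref{sec3} gives examples and discusses earlier work. The proof of Theorem \ref{theo1} is in Section \ref{sec4}. Section \ref{sec5} contains the lower bounds and shows that a single run of (\ref{Online}) is not enough.

\section{Setting and main result}\label{sec2}
Let $\Omega$ be a measurable space, and let $Y,V$ be separable real Hilbert spaces. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $V$. The feature map $\{R_\omega\}$ is known and weakly measurable, and $\|R_\omega\|_{Y\to V}^2\le\Lambda$ with a fixed $\Lambda$. Let $\E\|y\|_Y^2<\infty$, let $\rho$ be the marginal of $\mu$ on $\Omega$, and set
$$
P_\omega=R_\omega R_\omega^\ast,\qquad P=\E P_\omega .
$$
As in \cite{GO}, we assume that $P$ is injective and that $\E(R_\omega y)=Pu$ for some $u\in V$. Compactness of $P$ is not required. The noise $\epsilon=y-R_\omega^\ast u$ then satisfies
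\begin{equation}\label{Normal}
\E(R_\omega\epsilon)=0,
\end{equation}
but it may depend on $\omega$, and $\E(\epsilon|\omega)$ need not vanish. For $u\in\operatorname{ran}(P^{s/2})$ we set $\|u\|_s=\|P^{-s/2}u\|$. This is the norm of the space $V^s_{P_\rho}$ in \cite{GO}.

For $s,B,\sigma>0$, let $\M(s,B,\sigma)$ be the class of all such learning problems with
$$
\|u\|_s\le B,\qquad \E\|\epsilon\|_Y^2\le\sigma^2 .
$$
For $\gamma\ge0$ and $M>0$, let $\M_\gamma(s,B,\sigma,M)$ be the subclass on which
\begin{equation}\label{LogMom}
\E\big(\|\epsilon\|_Y^2\log^\gamma(\eu+\|\epsilon\|_Y^2)\big)\le M .
\end{equation}
In particular, $\M_0(s,B,\sigma,\sigma^2)=\M(s,B,\sigma)$. Our benchmark is
\begin{equation}\label{Phi}
\Phi_m=\theta^\theta(1-\theta)^{1-\theta}B^{2(1-\theta)}\Big(\frac{\Lambda\sigma^2}{m}\Big)^\theta,\qquad\theta=\frac{s}{2+s}.
\end{equation}

We describe the algorithms and give all proofs for $\Lambda=1$. In general, one applies them to $R_\omega/\sqrt\Lambda$ and divides the result by $\sqrt\Lambda$. This rescaling leaves the noise unchanged and replaces $B^2$ by $\Lambda^{1+s}B^2$. Since $(1+s)(1-\theta)-1=\theta$, it produces the factor $\Lambda^\theta$ in all bounds. For $\Lambda=1$ we have $\|u\|\le B$ and
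\begin{equation}\label{Lam}
\Phi_n=(1-\theta)B^2\lambda_n^s=\frac{\theta\sigma^2}{n\lambda_n^2},\qquad\text{where}\quad\lambda_n:=\Big(\frac{s\sigma^2}{2B^2n}\Big)^{1/(2+s)} .
\end{equation}

The \emph{run} $v_h$ with step-size $0<h\le1$ on a block of $n$ samples is the last iterate $v^{(n)}$ of
\begin{equation}\label{Run}
v^{(0)}=0,\qquad v^{(k+1)}=v^{(k)}+hR_{\omega_k}(y_k-R_{\omega_k}^\ast v^{(k)}),\quad k=0,\ldots,n-1 .
\end{equation}
We first define two one-pass procedures for a block of known length $n$.

\medskip\noindent
\textbf{Procedure I.} Given an integer $p\ge2$ and $h>0$, define $h_0,\ldots,h_{p-1}$ by
$$
h_i=2^{-i/p}h_0,\qquad\sum_{i=0}^{p-1}\frac1{h_i}=\frac1h .
$$
Then $ph/2\le h_i\le2ph$. If $2ph>1$, return $0$. Otherwise compute the runs $v_{h_i}$ in parallel on the same $n$ samples, and return
\begin{equation}\label{Extra}
\hat v_{p,h}=\sum_{i=0}^{p-1}c_iv_{h_i},\qquad c_i=\frac h{h_i}\,b_i,\qquad b_i=\prod_{j\ne i}\frac{h_j}{h_j-h_i}.
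\end{equation}

\noindent
\textbf{Procedure II.} Given an integer $p\ge2$, $\tau>0$ and $0\le\beta\le1$, set
$$
q=\lceil\log n\rceil,\quad\ell=\Big\lfloor\frac n{2pq}\Big\rfloor,\quad J=\Big\lfloor\frac{\log\ell}4\Big\rfloor,\qquad
T_j=\eu^{2j},\quad\tau_j=\frac{\tau T_j}{\sqrt{\ell j^\beta}}\quad(j\ge1).
$$
If $n<3$ or $\ell<\eu^4$, return $0$. Otherwise do the following.
\begin{enumerate}
\item On the first $n'=n-2q\ell$ samples, compute in parallel the runs for all step-sizes $2^{-i/p}\in[1/n,1]$, $i=0,1,\ldots$. Let $S$ be their span and $\Pi$ the orthogonal projection of $V$ onto $S$.
\item Split the remaining samples into $2q$ blocks of length $\ell$. On block $k$, compute the runs $v_{j,k}$ with step-sizes $T_j/\ell$, $j=1,\ldots,J$. Set $v_{0,k}=0$ and $Z_{j,k}=v_{j,k}-v_{j-1,k}$.
\item Set $\bar Z_j=q^{-1}\sum_{k=1}^q\Pi Z_{j,k}$. Let $\chi_j=1$ if
\begin{equation}\label{Vote}
(Z_{j,k},\bar Z_j)>\tau_j\|\bar Z_j\|
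\end{equation}
holds for at least half of the indices $k=q+1,\ldots,2q$, and let $\chi_j=0$ otherwise. Return $\hat u=\sum_{j=1}^J\chi_j\bar Z_j$.
\end{enumerate}

The \emph{online version} of either procedure needs no horizon. Let $m_k=\lceil\eu^{\sqrt k}\rceil$, $k\ge2$. The $k$-th call of the procedure processes the samples with indices $\lceil m_k/k\rceil,\ldots,m_k-1$, with parameters chosen for this block length $n$. Different calls overlap in time. The approximation $u^{(m)}$ is the result of the call with the largest $k$ such that $m_k\le m$, and it is $0$ if there is no such call.

\begin{theorem}\label{theo1}
Let $s,B,\sigma,M>0$. The following estimates hold uniformly on the indicated classes for all $m\ge m_0$, where $m_0$ depends only on $\Lambda$ and the parameters of the class.
\begin{enumerate}
\item[\rm(a)] The online version of Procedure I with $p=2+\lfloor\log n/(10(2+s))\rfloor$ and $h=\theta/(n\lambda_n)$ satisfies
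\begin{equation}\label{MainA}
\E\|u-u^{(m)}\|^2\le\Big(1+\frac{C_s}{\log m}\Big)\Phi_m\qquad\text{on }\M(s,B,\sigma).
\end{equation}
\item[\rm(b)] The online version of Procedure II with $p=2+\lfloor\log\log n\rfloor$, $\tau=1/p$ and $\beta=1$ uses none of $s,B,\sigma,\gamma,M$. For every $\gamma>1$ it satisfies
\begin{equation}\label{MainB}
\E\|u-u^{(m)}\|^2\le\Big(1+\frac{C_{s,\sigma,\gamma}}{(\log\log m)^\theta}\Big)\Phi_m\qquad\text{on }\M_\gamma(s,B,\sigma,M).
\end{equation}
\item[\rm(c)] Let $0\le\gamma\le1$. The online version of Procedure II with $p=2$, $\tau^2=1000M$ and $\beta=\gamma$ uses neither $s$ nor $B$, and it satisfies
\begin{equation}\label{MainC}
\E\|u-u^{(m)}\|^2\le C_sB^{2(1-\theta)}\Big(\frac{\Lambda M\log^{1-\gamma}m}{m}\Big)^\theta\qquad\text{on }\M_\gamma(s,B,\sigma,M).
\end{equation}
\end{enumerate}
The constants depend only on their subscripts. In each case, the $m$-th sample enters $O(\log^3m)$ updates of the form (\ref{Run}), and $O(\log^4m)$ elements of $V$ are stored.
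\end{theorem}

All three parts are sharp, also in comparison with methods that store all samples. By Theorem \ref{theo2}, no estimator can replace $\Phi_m$ in (\ref{MainA}) by $c\,\Phi_m$ with $c<1$. The same holds for (\ref{MainB}) once $M$ is large enough to admit $N(0,\sigma^2)$ noise. By Theorem \ref{theo3}, no estimator that ignores $s$ can improve the order in (\ref{MainC}), and (b) does not extend to $\gamma=1$.

\section{Examples and results related to Theorem \ref{theo1}}\label{sec3}
The setting contains every bounded measurable scalar kernel $k$ with separable RKHS, with $V=H$ and $R_\omega y=yk(\omega,\cdot)$. It also contains the operator kernels $k(\omega,\omega')I_Y$, for which $P$ is not compact if $\dim Y=\infty$. All our lower bounds use the recovery of a vector from noisy coefficients, as considered in \cite[Section 5.4]{GO}:
\begin{equation}\label{CONS}
\Omega=\mathbb N,\qquad Y=\mathbb R,\qquad V=\ell^2(\mathbb N),\qquad R_iy=y\psi_i .
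\end{equation}
Here $\{\psi_i\}$ is the standard basis, and $P\psi_i=\rho_i\psi_i$ with $\rho_i=\rho(\{i\})$. Since $P$ is compact and $\mathbb N$ can be given a compact metric, this example meets all assumptions of \cite{GO} if every $\rho_i$ is positive. Note also that $\E\|y\|_Y^{2+\eta}<\infty$ for some $\eta>0$ implies (\ref{LogMom}) for every $\gamma$, with a suitable $M$.

The order $m^{-\theta}$ has a long history. For $Y=\mathbb R$, Ying and Pontil \cite{YP} obtained it for all $s>0$ with the run (\ref{Run}) and a known horizon. Tarr\`es and Yao \cite{TY} obtained it without a horizon, in probability, for $0<s\le2$ and bounded outputs. Thus the order for $s>1$ is not in itself the point of Theorem \ref{theo1}. Faster rates are possible if the eigenvalues of $P$ decay quickly, see \cite{DB,GS}. In the vector-valued case, Yang and Shi \cite{YS} treat regularized iterations for kernels $kI_Y$, with noise independent of the input and a fourth moment condition on the features. If the $\kappa$-th power of the scalar covariance operator has finite trace, $0<\kappa\le1$, their exponent in the RKHS norm is $s/(1+\kappa+s)$ for $s\le2$, and it saturates there. For batch methods, Blanchard and M\"ucke \cite{BM} determine the minimax dependence on $B$ and $\sigma$ under eigenvalue decay, up to constants. These results use parameters that depend on $s$, and they do not give sharp constants.

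Exact minimax constants go back to Pinsker \cite{Pi}, whose Gaussian prior argument we use for Theorem \ref{theo2}. Cavalier and Tsybakov \cite{CT} attain such constants adaptively in Gaussian inverse problems with a known operator. Lu et al.\ \cite{Lu} compute them for inner product kernels on high-dimensional spheres. In our problem $P$ is unknown and arbitrary, and it is accessed only through the updates (\ref{Run}). The mean of Procedure I approximates the spectral filter $\min(T,1/\lambda)$, which is known from optimal regularization with deterministic noise, see \cite{Ta}. Combining runs with different step-sizes is a form of Richardson extrapolation. It has been used to cancel bias terms of stochastic gradient methods \cite{DDB} and of ridge regression \cite{Ba}. The coefficients (\ref{Extra}) are chosen for a different purpose, namely to equalize the weights of the samples.

Concerning adaptivity, Orabona \cite{Or} gives a parameter-free online kernel method for smooth Lipschitz losses, and Zhang and Lei \cite{ZL} select among online estimators by rolling validation. Both works concern the prediction error. For the RKHS norm, the closest result we know is the balancing principle of Blanchard, Math\'e and M\"ucke \cite{BMM}. It adapts to smoothness and to eigenvalue decay. It is a batch method, requires known Bernstein bounds for the noise, and gives estimates at a prescribed confidence level with a $\log\log$ factor. Procedure II draws on linear aggregation \cite{Ne}, on Lepski\u\i's comparison of regularization levels \cite{Le}, and on majority votes over blocks. Such votes underlie median-of-means estimators, where the distinction between total and directional variance is also central \cite{LM}. The proof of Theorem \ref{theo3} is the two-point argument of \cite{Le,BL}, applied to noise that is concentrated on a rare input. To our knowledge, the value (\ref{Phi}) of the minimax error, its attainment online, and the threshold $\gamma=1$ for adaptation are new.

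\section{Proof of Theorem \ref{theo1}}\label{sec4}
We work on a block of length $n$ and pass to the online version at the end. The phrase ``for large $n$'' and all $O$ and $o$ terms are uniform on the class under consideration. The constant $C_s$ depends only on $s$ and may change from line to line.

\medskip\noindent
\emph{Step 1: a single run.} We separate additive from multiplicative noise, in the manner of \cite{BaMo}. Let $Q=I-hP$, $\xi_k=R_{\omega_k}\epsilon_k$ and $e^{(k)}=u-v^{(k)}$. Then
$$
e^{(k+1)}=e^{(k)}-hR_{\omega_k}(R_{\omega_k}^\ast e^{(k)}+\epsilon_k)=Qe^{(k)}-h\xi_k-h\zeta_k,\qquad\zeta_k:=(P_{\omega_k}-P)e^{(k)} .
$$
Put $a_k=\E(Pe^{(k)},e^{(k)})$. Since $e^{(k)}$ is independent of the $k$-th sample, (\ref{Normal}) gives $\E(R_{\omega_k}^\ast e^{(k)},\epsilon_k)_Y=\E(e^{(k)},\xi_k)=0$. The first form of the recursion therefore yields
$$
\E\|e^{(k+1)}\|^2\le\E\|e^{(k)}\|^2-2ha_k+h^2(a_k+\sigma^2).
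$$
Summing and using $h\le1$, we get $h\sum_{k<n}a_k\le B^2+nh^2\sigma^2$. The $\zeta_k$ are martingale differences with $\E\|\zeta_k\|^2\le\E\|P_{\omega_k}e^{(k)}\|^2\le a_k$, and $\|Q\|\le1$. Hence the second form of the recursion gives
\begin{equation}\label{Dec}
v_h=u-Q^nu+h\sum_{k=0}^{n-1}Q^k\xi_{n-1-k}+z_h,\qquad\E z_h=0,\quad\E\|z_h\|^2\le h(B^2+nh^2\sigma^2),
\end{equation}
where $z_h=h\sum_{k<n}Q^k\zeta_{n-1-k}$.

\medskip\noindent
\emph{Step 2: the weights of Procedure I.} Assume $2ph\le1$ and fix $0<\lambda\le1$. Let $G_0,\ldots,G_{p-1}$ be independent geometric variables on $\{1,2,\ldots\}$ with success probabilities $h_i\lambda$, and let $X=\sum_iG_i$. For $0<z<1$ and $x=(1-z)/z$, a partial fraction decomposition gives
$$
\E z^X=\prod_i\frac{h_i\lambda}{h_i\lambda+x}=\sum_ib_i\frac{h_i\lambda}{h_i\lambda+x}=\sum_ib_i\,\E z^{G_i}.
$$
So the law of $X$ is the combination of the laws of the $G_i$ with the coefficients $b_i$. Since $\PP(G_i>k)=(1-h_i\lambda)^k$, it follows that
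\begin{equation}\label{Weights}
\sum_ic_ih_i(1-h_i\lambda)^k=h\,\PP(X>k)\in[0,h],\qquad k\ge0 .
\end{equation}
Let $T=nh$ and $W=h\lambda X$, so that $\E W=\sum_ih/h_i=1$. Multiply (\ref{Weights}) by $\lambda$ and sum over $k\ge0$ and over $k\ge n$, respectively. This gives
\begin{equation}\label{Resid}
\sum_ic_i=1,\qquad r(\lambda):=\sum_ic_i(1-h_i\lambda)^n=\E(W-T\lambda)_+ .
\end{equation}

Next we bound the moments of $W$. Write $W=\sum_i\kappa_i(h_i\lambda G_i)$, where the numbers $\kappa_i=h/h_i$ sum to $1$ and are at most $\kappa=2/p$. We have $\E G_i^l\le\E\big(G_i(G_i+1)\cdots(G_i+l-1)\big)=l!\,(h_i\lambda)^{-l}$. By the multinomial theorem, $\E W^k/k!$ is at most the coefficient of $t^k$ in
$$
\prod_i(1-\kappa_it)^{-1}=\exp\Big(\sum_{l\ge1}\frac{t^l}l\sum_i\kappa_i^l\Big).
$$
As $\sum_i\kappa_i^l\le\kappa^{l-1}$, this series is dominated coefficientwise by $(1-\kappa t)^{-1/\kappa}$. Hence
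$$
\E W^k\le\prod_{j=0}^{k-1}(1+j\kappa)\le\eu^{k(k-1)/p}.
$$
Taking $k=\lceil1+s/2\rceil$ and using Jensen's inequality, we get $\E W^{1+s/2}\le\eu^{(2+s)^2/(4p)}$. The function $x\mapsto x^{s/2}(W-x)_+$ is maximal at $x=\theta W$. Therefore (\ref{Resid}) implies
\begin{equation}\label{Bias}
0\le\lambda^{s/2}r(\lambda)\le\eu^{(2+s)^2/(4p)}\,\theta^{s/2}(1-\theta)\,T^{-s/2}.
\end{equation}
By continuity, the bounds in (\ref{Weights}) and (\ref{Bias}) also hold at $\lambda=0$.

Finally, $|1-2^t|\ge|t|/2$ for $|t|\le1$, so $|1-h_i/h_j|\ge|i-j|/(2p)$. Consequently,
\begin{equation}\label{Coef}
\sum_i|b_i|\le\sum_i\frac{(2p)^{p-1}}{i!\,(p-1-i)!}=4^{p-1}\frac{p^p}{p!}\le\frac{11^p}4 .
\end{equation}

\medskip\noindent
\emph{Step 3: the error of Procedure I.} Combine the identities (\ref{Dec}) for the step-sizes $h_i$. By (\ref{Resid}),
$$
\hat v_{p,h}-u=-r(P)u+\sum_{k=0}^{n-1}\Big(\sum_ic_ih_i(I-h_iP)^k\Big)\xi_{n-1-k}+\sum_ic_iz_{h_i}.
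$$
The first term is deterministic and is bounded by means of (\ref{Bias}) and $\|u\|_s\le B$. The other two are centered. The $\xi_k$ are independent and centered with $\E\|\xi_k\|^2\le\sigma^2$. So, by (\ref{Weights}), the second term has mean square at most $nh^2\sigma^2$. For the third term, (\ref{Dec}) and $h\le h_i\le2ph$ give
$$
c_i^2\,\E\|z_{h_i}\|^2\le2p\,b_i^2\,h(B^2+nh^2\sigma^2).
$$
Minkowski's inequality, (\ref{Coef}) and $\sqrt{2p}\,11^p/4\le12^p$ now yield
\begin{equation}\label{RiskI}
\E\|u-\hat v_{p,h}\|^2\le\eu^{(2+s)^2/(2p)}\,\frac{\theta^s(1-\theta)^2B^2}{T^s}+\frac{T^2}n\bigg(\sigma+12^p\sqrt{\frac{B^2+\sigma^2T^2/n}{T}}\bigg)^2 .
\end{equation}
Suppose that
\begin{equation}\label{Range}
2\le p\le2+\frac{\log n}{10(2+s)},\qquad2^{-1/p}\le\frac{T\lambda_n}\theta\le2^{1/p}.
\end{equation}
Then $T\asymp n^{1/(2+s)}$ and $2ph\to0$. Since $\log12<5/2$, we also have $12^pT^{-1/2}=O(n^{-1/(8+4s)})=o(1/p)$. For $T=\theta/\lambda_n$, the identities (\ref{Lam}) give
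$$
\theta^s(1-\theta)^2B^2T^{-s}=(1-\theta)\Phi_n,\qquad\sigma^2T^2/n=\theta\Phi_n .
$$
Thus, under (\ref{Range}) and for large $n$,
\begin{equation}\label{SharpI}
\E\|u-\hat v_{p,h}\|^2\le(1+C_s/p)\,\Phi_n .
\end{equation}
This is the block form of (\ref{MainA}).

\medskip\noindent
\emph{Step 4: the space $S$ in Procedure II.} From now on the parameters are those of (b) or (c). In case (c) we may assume $\sigma^2\le M$, because (\ref{LogMom}) implies $\E\|\epsilon\|_Y^2\le M$. Since $\hat u\in S$,
\begin{equation}\label{Pyth}
\|u-\hat u\|^2=\|u-\Pi u\|^2+\|\Pi u-\hat u\|^2 .
\end{equation}
As $h_0$ ranges over the numbers $2^{-i/p}$, the corresponding $h$ in Procedure I ranges over a geometric sequence with ratio $2^{1/p}$. For large $n$ we can therefore choose such an $h_0$ so that (\ref{Range}) holds with $n'$ in place of $n$. All $h_i$ then lie in $[1/n,1]$, so the vector $\hat v_{p,h}$ formed from the first $n'$ samples belongs to $S$. By (\ref{SharpI}) and $n'\ge(1-1/p)n$,
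\begin{equation}\label{Dist}
\E\|u-\Pi u\|^2\le(1+C_s/p)\,\Phi_n .
\end{equation}
To bound the last term of (\ref{Pyth}), we condition on the first $n'$ samples in Steps 5--7. Then $S$ is fixed, and $\dim S\le1+p\log_2n\le2pq$.

\medskip\noindent
\emph{Step 5: means and directional variances.} Let $d_j=\E Z_{j,k}$. By (\ref{Dec}), for $1\le j\le J$,
$$
\|u-\E v_{j,k}\|\le B\sup_{\lambda\ge0}\lambda^{s/2}\eu^{-T_j\lambda}\le C_sB\eu^{-sj}.
$$
The final bound also holds for $j=0$. Hence there is a number $D=C_sB$ such that
\begin{equation}\label{Means}
\|d_j\|\le D\eu^{-sj},\qquad\Big\|u-\sum_{j=1}^Jd_j\Big\|\le D\eu^{-sJ}.
\end{equation}

Now consider a run of length $\ell$ with step-size $h=T/\ell$, where $T^2\le\ell$. Let $\|w\|=1$ and $w_k=Q^kw$. For $A>0$, we distinguish the cases $\|\epsilon\|_Y^2\le A$ and $\|\epsilon\|_Y^2>A$ and use (\ref{LogMom}) to obtain
$$
\E(R_\omega\epsilon,w_k)^2\le\E\big(\|\epsilon\|_Y^2\|R_\omega^\ast w_k\|_Y^2\big)\le A(Pw_k,w_k)+\frac M{\log^\gamma(\eu+A)} .
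$$
Moreover $h\sum_k(Pw_k,w_k)\le1$, because $h\lambda\sum_k(1-h\lambda)^{2k}\le1$ on $[0,1]$. So (\ref{Dec}) gives
$$
\Var\big((v_h,w)\big)\le\frac{2T^2}\ell\,\frac M{\log^\gamma(\eu+A)}+\frac{2T}\ell\,(A+B^2+\sigma^2).
$$
The right-hand side increases with $T$. Applying this bound to $v_{j,k}$ and $v_{j-1,k}$, both with $A=\eu^j$, we find for every unit vector $w$ that
\begin{equation}\label{Nu}
\Var\big((Z_{j,k},w)\big)\le\nu_j^2:=\frac{8T_j^2}\ell\big(Mj^{-\gamma}+C_0\eu^{-j}\big),\qquad C_0=1+B^2+\sigma^2 .
\end{equation}

\medskip\noindent
\emph{Step 6: the vote on one level.} Set $\Delta_j^2=\E\|\chi_j\bar Z_j-\Pi d_j\|^2$. We claim that
\begin{align}
\Delta_j^2&\le50p\nu_j^2+16\tau_j^2&&\text{for all }j,\label{V1}\\
\Delta_j^2&\le\|d_j\|^2+2p\nu_j^2/n&&\text{if }2\|d_j\|\le\tau_j\text{ and }4\eu\nu_j\le\tau_j .\label{V2}
\end{align}
Put $a=\Pi d_j$. Summing (\ref{Nu}) over an orthonormal basis of $S$ gives $\E\|\bar Z_j-a\|^2\le\nu_j^2\dim S/q\le2p\nu_j^2$. Also,
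\begin{equation}\label{Split}
\Delta_j^2=\E\big(\chi_j\|\bar Z_j-a\|^2\big)+\|a\|^2\,\PP(\chi_j=0).
\end{equation}
If $\bar Z_j=0$, then $\chi_j=0$. Otherwise let $w=\bar Z_j/\|\bar Z_j\|\in S$. Given $\bar Z_j$, the variables $(Z_{j,k},w)$, $k>q$, are independent, with mean $(a,w)$ and variance at most $\nu_j^2$.

For $\|a\|\le4\tau_j$, (\ref{V1}) follows at once from (\ref{Split}). Let $\|a\|>4\tau_j$. The event $\|\bar Z_j-a\|>\|a\|/4$ has probability at most $32p\nu_j^2/\|a\|^2$. Outside this event,
$$
(a,w)\ge\|\bar Z_j\|-\|\bar Z_j-a\|\ge\|a\|/2>\tau_j+\|a\|/4 .
$$
By Chebyshev's inequality, each test (\ref{Vote}) then fails with conditional probability at most $16\nu_j^2/\|a\|^2$. By Markov's inequality, the probability that more than half of them fail is at most twice this number. Thus $\|a\|^2\PP(\chi_j=0)\le32(p+1)\nu_j^2$, and (\ref{V1}) follows since $34p+32\le50p$.

Under the conditions of (\ref{V2}), each test succeeds with conditional probability at most $(2\nu_j/\tau_j)^2$. A union bound over sets of successful tests gives
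$$
\PP(\chi_j=1\,|\,\bar Z_j)\le2^q(2\nu_j/\tau_j)^q\le\eu^{-q}\le1/n .
$$
Substitution into (\ref{Split}) proves (\ref{V2}).

\medskip\noindent
\emph{Step 7: summation over the levels.} We have $5\le\tau_{j+1}/\tau_j\le\eu^2$. Let $j_\ast$ be the smallest $j\ge1$ with $2D\eu^{-sj}\le\tau_j$, that is, with $\eu^{(4+2s)j}j^{-\beta}\ge4D^2\ell/\tau^2$. In both cases (b) and (c), $\log\ell\sim\log n$ and $\log\tau=o(\log n)$. Therefore
$$
j_\ast\sim\frac{\log n}{4+2s},\qquad J\sim\frac{\log n}4,
$$
and $2\le j_\ast<J$ for large $n$. By minimality, $\tau_{j_\ast}\le C_sB\eu^{-sj_\ast}$. We multiply this inequality, raised to the power $2(1-\theta)$, by the definition of $\tau_{j_\ast}$, raised to the power $2\theta$. The exponentials cancel because $s(1-\theta)=2\theta$, and we get
\begin{equation}\label{Tau}
\tau_{j_\ast}^2\le C_sB^{2(1-\theta)}\Big(\frac{\tau^2}{\ell j_\ast^\beta}\Big)^\theta\le C_s\Psi_n,\qquad\Psi_n:=B^{2(1-\theta)}\Big(\frac{p\tau^2\log^{1-\beta}n}n\Big)^\theta .
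\end{equation}
Next, consider
$$
\frac{p\nu_j^2}{\tau_j^2}=\frac{8p}{\tau^2}\big(Mj^{\beta-\gamma}+C_0j^\beta\eu^{-j}\big).
$$
Uniformly in $j\ge j_\ast$, this is $O(p^3\log^{1-\gamma}n)=o(1)$ in case (b), and it is $16/1000+o(1)$ in case (c). So for large $n$,
\begin{equation}\label{Small}
60p\nu_j^2\le\tau_j^2,\qquad j\ge j_\ast .
\end{equation}
Since $16\eu^2<120$, (\ref{Means}) and (\ref{Small}) show that (\ref{V2}) applies for $j_\ast\le j\le J$. We use (\ref{V1}) for $j<j_\ast$. Minkowski's inequality gives
$$
\big(\E\|\Pi u-\hat u\|^2\big)^{1/2}\le\sum_{j<j_\ast}\big(8\sqrt p\,\nu_j+4\tau_j\big)+\sum_{j=j_\ast}^J\Big(D\eu^{-sj}+\frac{\tau_j}{\sqrt n}\Big)+D\eu^{-sJ}.
$$
For $j<j_\ast$, the definition of $\nu_j$ and $j_\ast/j\le1+j_\ast-j$ imply $\nu_j^2\le(1+j_\ast-j)^\gamma\eu^{-3(j_\ast-j)}\nu_{j_\ast}^2$. By (\ref{Small}), the first sum is thus at most a constant times $\tau_{j_\ast}$. The same is true of the terms containing $D$, by the choice of $j_\ast$. Finally, $\sum_{j\le J}\tau_j\le2\tau_J\le2\tau$ and $\tau^2/n=o(\Psi_n)$. Together with (\ref{Tau}), this proves
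$$
\E\|\Pi u-\hat u\|^2\le C\Psi_n
$$
for large $n$. Here $C$ depends only on $s$ and $\gamma$, and only on $s$ if $\gamma\le1$. The bound does not depend on $S$, so we can remove the conditioning. By (\ref{Pyth}) and (\ref{Dist}),
$$
\E\|u-\hat u\|^2\le(1+C_s/p)\,\Phi_n+C\Psi_n .
$$
In case (b), $\Psi_n=B^{2(1-\theta)}(pn)^{-\theta}\le2(p\sigma^2)^{-\theta}\Phi_n$. In case (c), $\Psi_n=B^{2(1-\theta)}(2000Mn^{-1}\log^{1-\gamma}n)^\theta\ge\Phi_n$. These are the block forms of (\ref{MainB}) and (\ref{MainC}).

\medskip\noindent
\emph{Step 8: the online version.} If $m_k\le m<m_{k+1}$, then $\sqrt k\sim\log m$ and $m_{k+1}/m_k=1+O(k^{-1/2})$. So $u^{(m)}$ comes from a block of length
$$
n=m_k-\lceil m_k/k\rceil=m\big(1-O(1/\log m)\big),
$$
with an absolute implied constant. The block estimates therefore imply (\ref{MainA})--(\ref{MainC}).

The sample with index $m$ is used by call $k$ only if $m<m_k\le km$. This forces $\log m<\sqrt k\le\log m+O(\log\log m)$, which leaves $O(\log m\log\log m)$ calls. Each of them updates $O(\log m\log\log m)$ runs with this sample and stores $O(\log^2m)$ elements of $V$. The proof of Theorem \ref{theo1} is complete. \qed

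\section{Further remarks}\label{sec5}
\subsection{Comments on Theorem \ref{theo1}}
To compare (\ref{MainA}) with (\ref{GO}), let $\|u\|_s=B$ and $c=\theta^\theta(1-\theta)^{1-\theta}$. By the weighted inequality of arithmetic and geometric means, the right-hand side of (\ref{GO}) is at least $8^{1-\theta}c^{-2}\Phi_{m+1}$. For $s\le1$ we have $\theta\le1/3$, and so $c^{-2}\ge9^\theta$. Thus (\ref{GO}) exceeds the minimax error asymptotically by a factor of at least $8$. The factor is unbounded as $B/\sigma$ tends to $0$ or $\infty$.

Both procedures can be executed with the kernel $R_\omega^\ast R_{\omega'}$ alone. Runs on the same block share their kernel evaluations, and the last step of Procedure II needs only the scalar products of $O(\log^2n)$ runs.

Apart from the explicit estimate (\ref{RiskI}), our results are asymptotic. We have not tried to make $m_0$ small, and the correction in (\ref{MainB}) decays very slowly. Optimality refers to the classes of Section \ref{sec2}, which prescribe no eigenvalue decay. We make no claim about smaller classes or about the $L^2_\rho(\Omega,Y)$ norm.

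\subsection{Lower bounds in a special case}
In the rest of the paper we use the feature map (\ref{CONS}), so $\Lambda=1$. An estimator $\tilde u_n$ is any measurable $V$-valued function of $n$ samples. We first show that the constant in (\ref{Phi}) is exact.

\begin{theorem}\label{theo2}
Let $s,B,\sigma>0$. Every sequence of estimators satisfies
$$
\liminf_{n\to\infty}\ \Phi_n^{-1}\sup\E\|u-\tilde u_n\|^2\ge1,
$$
where the supremum is over the problems (\ref{CONS}) with $\|u\|_s\le B$ and with $N(0,\sigma^2)$ noise independent of $\omega$.
\end{theorem}

\begin{proof}
Let $\lambda=\lambda_n$ and $d=\lceil1/\lambda\rceil-1$, so that $d\lambda<1$ and $d\lambda\to1$. Take $\rho_i=\lambda$ for $i\le d$, and distribute the remaining mass so that all $\rho_i$ are positive. A vector $u=\sum_{i\le d}g_i\psi_i$ satisfies $\|u\|_s\le B$ exactly if $\|u\|\le r:=B\lambda^{s/2}$. We may assume $\|\tilde u_n\|\le r$, since projection onto this ball does not increase the error for such $u$.

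Fix $0<\eta<1$, and let the $g_i$ be independent $N(0,a)$ variables with $a=(1-\eta)r^2/d$. If the index $i$ is sampled $N_i$ times, the posterior variance of $g_i$ is $(1/a+N_i/\sigma^2)^{-1}$. By Jensen's inequality, $\E N_i=n\lambda$ and (\ref{Lam}), the error averaged over the prior is at least
$$
d\Big(\frac1a+\frac{n\lambda}{\sigma^2}\Big)^{-1}=\Big(\frac{1-\theta}{1-\eta}+\frac\theta{d\lambda}\Big)^{-1}\Phi_n\ge(1-\eta-o(1))\Phi_n .
$$
The event $\|u\|>r$ contributes at most $4(\E\|u\|^4)^{1/2}\,\PP(\|u\|>r)^{1/2}$ to this average. We have $\E\|u\|^4\le3r^4$, and $\PP(\|u\|>r)\to0$ by the law of large numbers. So this contribution is $o(r^2)=o(\Phi_n)$. It remains to let $\eta\to0$.
\end{proof}

The next result gives the price of adaptation.

\begin{theorem}\label{theo3}
Let $0\le\gamma\le1$ and $s,B,\sigma,M>0$, with $M\le\sigma^2$ if $\gamma=0$. Let $\theta'>\theta$. Suppose that $\E\|\tilde u_n\|^2=O(n^{-\theta'})$ uniformly over the problems (\ref{CONS}) in $\M_\gamma(s,B,\sigma,M)$ with $u=0$. Then, for large $n$,
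$$
\sup\E\|u-\tilde u_n\|^2\ge\frac18\,B^{2(1-\theta)}\Big(\frac{(\theta'-\theta)M\log^{1-\gamma}n}{8n}\Big)^\theta,
$$
where the supremum is over the problems (\ref{CONS}) in $\M_\gamma(s,B,\sigma,M)$.
\end{theorem}

\begin{proof}
Set
$$
\eta=\frac{\theta'-\theta}4,\qquad a=\frac M{2\log^\gamma n},\qquad\lambda=\Big(\frac{\eta a\log n}{B^2n}\Big)^{1/(2+s)},\qquad r=B\lambda^{s/2}.
$$
Take $\rho_1=\lambda$ and all other $\rho_i$ positive. Let the noise be $N(0,a/\lambda)$ if $\omega=1$, and zero otherwise. For large $n$ we have $\E\epsilon^2=a\le\sigma^2$ and $a/\lambda\le n$. With a standard normal variable $g$, the moment in (\ref{LogMom}) is then at most
$$
a\,\E\big(g^2(\log n+\log(\eu+g^2))^\gamma\big)=(1+o(1))M/2 .
$$
So both $u=0$ and $u=r\psi_1$ give problems in the class. Let $\PP_0$ and $\PP_1$ be the corresponding laws of the $n$ samples, and let $L=d\PP_1/d\PP_0$. With $x=r^2\lambda/a=\eta\log n/(n\lambda)\to0$, the Gaussian likelihood ratio gives, for large $n$,
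$$
\E_0L^2=\big(1+\lambda(\eu^x-1)\big)^n\le\eu^{2n\lambda x}=n^{2\eta}.
$$
Since $r^{-2}=O(n^\theta)$, the inequalities of Cauchy--Schwarz and Markov yield
$$
\PP_1(\|\tilde u_n\|>r/2)^2\le n^{2\eta}\,4r^{-2}\,\E_0\|\tilde u_n\|^2=O(n^{2\eta+\theta-\theta'})\to0 .
$$
Hence $\E_1\|r\psi_1-\tilde u_n\|^2\ge r^2/8$ for large $n$, which is the assertion.
\end{proof}

The vector $u=0$ has every smoothness. So the hypothesis of Theorem \ref{theo3} holds for any method that attains the order $n^{-s'/(2+s')}$, even up to logarithmic factors, for one $s'>s$. Taking $\gamma=0$, we see that no rule for choosing step-sizes, and no other estimator, can satisfy a bound of the type (\ref{GO}) for two different values of $s$. For $0\le\gamma\le1$, the lower bound matches (\ref{MainC}) in $m$, $B$ and $M$. For $\gamma=1$, it exceeds $2\Phi_n$ if $M/\sigma^2$ is large. Thus, on the scale of classes $\M_\gamma$, adaptation without loss of order is possible exactly for $\gamma\ge1$. Adaptation with the constant (\ref{Phi}) is possible for all $M$ exactly for $\gamma>1$.

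\subsection{A negative result for single runs}
We finally show that Theorem \ref{theo1}(a) cannot be obtained by a better deterministic choice of the parameters in (\ref{Online}).

\begin{theorem}\label{theo4}
Let $s,B,\sigma>0$. Let $u^{(n)}$ be generated by (\ref{Online}) from $u^{(0)}=0$, with deterministic parameters $\alpha_k\ge0$ and $0\le\mu_k\le1$ that may depend on $n,s,B,\sigma$. Then
$$
\liminf_{n\to\infty}\ \Phi_n^{-1}\sup\E\|u-u^{(n)}\|^2>1,
$$
where the supremum is over the problems (\ref{CONS}) in $\M(s,B,\sigma)$.
\end{theorem}

\begin{proof}
Taking expectations in (\ref{Online}) gives $\E u^{(n)}=PF_n(P)u$, where
$$
F_n(\lambda)=\sum_{k=0}^{n-1}w_k\prod_{l=k+1}^{n-1}(1-\mu_l\lambda),\qquad w_k=\mu_k\prod_{l=k}^{n-1}\alpha_l .
$$
The function $F_n$ is nonnegative, nonincreasing and convex on $[0,1]$.

Take $\rho_1=\lambda\in(0,1)$, $0<\rho_i\le\delta$ for $i\ge2$, and $u=B\lambda^{s/2}\psi_1$. Let the noise be zero if $\omega=1$, and $N(0,\sigma^2/(1-\lambda))$ otherwise. The first coordinate of the error has mean square at least $B^2\lambda^s(1-\lambda F_n(\lambda))^2$. With probability at least $1-n^2\delta$, no index $i\ge2$ is sampled twice. On this event the other coordinates of $u^{(n)}$ form the vector $\sum_{k:\,\omega_k\ne1}w_k\epsilon_k\psi_{\omega_k}$. In the limit $\delta\to0$, they therefore contribute at least $\sigma^2\sum_kw_k^2\ge\sigma^2F_n(0)^2/n$.

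Set $g_n(x)=\lambda_nF_n(\lambda_nx)$. By (\ref{Lam}), we have shown that
\begin{equation}\label{Single}
\Phi_n^{-1}\sup\E\|u-u^{(n)}\|^2\ge\frac{x^s(1-xg_n(x))^2}{1-\theta}+\frac{g_n(0)^2}\theta,\qquad0<x<1/\lambda_n .
\end{equation}
For $x=1$, the right-hand side equals
$$
1+\frac{(g_n(1)-\theta)^2}{\theta(1-\theta)}+\frac{g_n(0)^2-g_n(1)^2}\theta,
$$
and both fractions are nonnegative. If the assertion fails, then $g_n(1)\to\theta$ and $g_n(0)\to\theta$ along a subsequence. For fixed $x\ge1$, convexity and monotonicity give
$$
g_n(0)-x\big(g_n(0)-g_n(1)\big)\le g_n(x)\le g_n(1),
$$
so $g_n(x)\to\theta$ along the same subsequence. Then (\ref{Single}) implies $x^s(1-\theta x)^2\le(1-\theta)^2$ for all $x\ge1$, which is false for large $x$.
\end{proof}

\end{document}
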